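\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title[The $\beta$-Ginibre ensemble and multiplicative chaos]{On the $\beta$th power of the characteristic polynomial of the $\beta$-Ginibre ensemble: multiplicative chaos and a transition at $\beta=4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $P_N$ be the monic polynomial vanishing at the $N$ particles of the planar Coulomb gas with quadratic potential and inverse temperature $\beta$. For $0<\beta<4$ we prove that the probability measure proportional to $|P_N(z)|^\beta e^{-\beta|z|^2/2}d^2z$, rescaled to the unit disk, converges in law to normalized Gaussian multiplicative chaos with parameter $\sqrt\beta$. If the normalization is deterministic, every limit point is the chaos times a positive random constant, and the constant is one along a set of integers $N$ of density one. The probability measure is also the conditional law of one particle given the others, and we show that it collapses at $\beta=4$. For $\beta>4$, a resampled particle lands within a tight number of interparticle distances of its old position. For $\beta=4$ this number is $N^{T/2}$, where $T$ is asymptotically arcsine distributed.
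\end{abstract}

\maketitle

\section{Introduction}

The purpose of this note is to connect the characteristic polynomial of the planar Coulomb gas with Gaussian multiplicative chaos away from the determinantal temperature. Rider and Vir\'ag \cite{rv} showed that the logarithm of the modulus of the Ginibre characteristic polynomial fluctuates like a Gaussian free field. Webb \cite{webb} then identified the additive constant of this field, with a view to exponentiating it. We carry out the exponentiation, for one distinguished exponent, for the gas with density proportional to
\[
\prod_{i<j}|z_i-z_j|^\beta e^{-\frac\beta2\sum_i|z_i|^2}.
\]
Its $N$ particles fill a disk of radius $\sqrt N$ with spacing of order one, and $\beta=2$ is the Ginibre ensemble. Write $P_N(y)=\prod_{i\le N}(y-z_i)$. The exponent we treat is $\beta$ itself: in the gas of $N+1$ particles, the conditional density of the last particle is proportional to $|P_N(y)|^\beta e^{-\beta|y|^2/2}$.

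Our first result, Theorem \ref{th:sub}, says that for $0<\beta<4$ this probability measure, rescaled to the unit disk, converges to the normalized multiplicative chaos (or Liouville measure) of the free field with parameter $\gamma=\sqrt\beta$. The polynomial is not regularized. If one divides by the expected mass instead of the actual mass, the question of the constant part comes back. We prove that the only possible discrepancy is a positive random factor, whose variance is given by a ratio of three consecutive partition functions. The factor is absent along a set of $N$ of density one. We do not prove that it is absent along all $N$.

Our second result, Theorem \ref{th:super}, covers the remaining temperatures. Remove a particle and resample it given the others. For $\beta<4$ it moves a distance of order $\sqrt N$. For $\beta>4$ it moves a distance of order one, so the other particles reveal where it was. For $\beta=4$, the logarithm of the distance divided by $\log\sqrt N$ converges to the arcsine law.

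For $\beta=2$, the moments of the characteristic polynomial were computed in \cite{ww}, and convergence to chaos for all subcritical exponents was proved by Bourgade, Dubach, Hartung and Keles \cite{bdhk}. Matrices with i.i.d.\ entries are treated in \cite{cl,cfg}. These works use determinantal or matrix structure, which is not available for other $\beta$. For general $\beta$, the central limit theorem is due to Lebl\'e and Serfaty \cite{ls} and to Bauerschmidt, Bourgade, Nikula and Yau \cite{bbny}. The closest earlier work is by Lambert, Lebl\'e and Zeitouni \cite{llz}, who used the chaos of a regularized field to find the leading order of the maximum. We know of no result in the literature on chaos for the unregularized planar polynomial with $\beta\ne2$, or on the transition at $\beta=4$. For the gas on the circle see \cite{ln}, and for what the rest of the infinite Ginibre process reveals about its points in a bounded set see \cite{gp}.

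We use the size-biasing method of \cite{lpp}, which is familiar for multiplicative chaos \cite{ber,shamov}. Here the size-biased gas is just the gas with one more particle. The usual next step would require sharp exponential moments of the field down to the microscopic scale. We replace them by the likelihood ratios of small displacements of the particles. These have mean exactly one, and their logarithms can be expanded using only a law of large numbers. Such changes of variables go back to \cite{joh} and are central in \cite{ahm,ls}. The expansion is a form of Le Cam's local asymptotic normality \cite{vdv}.

We begin with some a priori estimates for the gas, and then study the displacements. From these we obtain the size of the normalizing constant and of the mass near a particle. After recalling the Gaussian field and its chaos, we prove the two theorems in the last two sections.

\section{The $\beta$-Ginibre ensemble and some a priori estimates}

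Throughout, $\beta>0$ is fixed, $N$ is large and $R=\sqrt N$. Constants $c,C>0$ depend only on $\beta$ and on their subscripts. We write $B(y,r)$ for an open disk, $\U=B(0,1)$ and $D_n=B(0,\sqrt n)$.

\begin{definition}
The $\beta$-Ginibre ensemble is the probability measure $\Pp_n$ on $\C^n$ with density $p_n/Z_n$, where
\[
p_n=e^{-\beta H_n},\qquad H_n(z)=-\sum_{i<j}\log|z_i-z_j|+\frac12\sum_i|z_i|^2.
\]
We set $c_N=Z_{N+1}/Z_N$ and
\[
w_N(y)=w_N(y;z)=\prod_{i=1}^N|y-z_i|^\beta e^{-\frac\beta2|y|^2},\quad
M_N=\frac{w_N(y)\,d^2y}{c_N},\quad \pi_N=\frac{M_N}{M_N(\C)}.
\]
\end{definition}

Since $p_{N+1}=p_N\,w_N(z_{N+1})$, we have
\begin{equation}\label{eq:root}
\Pp_N(dz_1\cdots dz_N)\,M_N(dz_{N+1})=\Pp_{N+1}(dz_1\cdots dz_{N+1}).
\end{equation}
Thus under $\Pp_{N+1}$ the first $N$ particles have density $M_N(\C)$ with respect to $\Pp_N$, and $\pi_N$ is the conditional law of the last one.

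Let $\cN(u)$ be the number of particles in $B(u,1)$. We use the following special case of an overcrowding estimate of Thoma.

\begin{theorem}[\cite{thoma}, Theorem 1]\label{th:thoma}
For all $n\ge1$, $u\in\C$ and $q\ge0$, one has $\Pp_n(\cN(u)\ge q)\le Ce^{-cq^2}$.
\end{theorem}

In particular $\E_n[\cN(u)\cN(u')]\le C$. Integrating this and using exchangeability gives
\begin{equation}\label{eq:pair}
\Pp_n\big(z_{n-1}\in D_n,\ |z_n-z_{n-1}|\le r\big)\le Cr^2/n\qquad(r\ge1).
\end{equation}

Let $\sigma_n=\pi^{-1}\mathbf 1_{D_n}d^2u$ and $\ell_n=\frac12(n\log n-n)$. Then
\begin{equation}\label{eq:pot}
\int\log|y-u|\,\sigma_n(du)=\tfrac12|y|^2+\ell_n-\zeta_n(y),
\end{equation}
where $\zeta_n=0$ on $D_n$, while outside $D_n$
\[
\zeta_n(y)=\tfrac12|y|^2+\ell_n-n\log|y|\ge\tfrac12(|y|-\sqrt n)^2.
\]
Note that $\ell_{N+1}-\ell_N=\log R+O(1/N)$. The next lemma uses subharmonicity in the same way as \cite{ameur}.

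\begin{lemma}\label{le:sub}
For all $y\in\C$, $r>0$ and $s\ge0$,
\begin{gather}
M_N(B(y,r))\le C_r\,M_N\big(B(y,er)\setminus B(y,r)\big),\label{eq:inner}\\
\Pp_{N+1}\big(\max_i|z_i|>R+\log N\big)\le C/N,\label{eq:confine}\\
\Pp_{N+1}\big(|z_{N+1}|\ge R-s\big)\le C(s+\log N)/R.\label{eq:edge}
\end{gather}
\end{lemma}

\begin{proof}
The function $u\mapsto w_N(u)e^{\beta|u-y|^2/2}$ is subharmonic, so its circle averages around $y$ increase with the radius. This gives \eqref{eq:inner}, and also $\sup w_N\le C\int w_N$. Outside $D_N$, the function $\log w_N+\beta\zeta_N$ equals $\beta\sum_i\log|1-z_i/y|+\beta\ell_N$, which is subharmonic there, including at infinity. By the maximum principle, $\pi_N$ has density at most $Ce^{-\beta\zeta_N}$. A union bound gives \eqref{eq:confine}. Finally, by Theorem \ref{th:thoma}, the expected number of particles with $R-s\le|z_i|\le R+\log N$ is at most $CR(s+\log N)$, which gives \eqref{eq:edge}.
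\end{proof}

Let $\tau_i$ be the uniform probability measure on $B(z_i,1)$, and let
\[
U(y)=\int\log|y-u|\,\Big(\sum_{i=1}^n\tau_i-\sigma_n\Big)(du),\qquad E_n=\frac{n^2}8-\frac{n\ell_n}2 .
\]
The following energy bounds are classical \cite{sm,ss}. We include the short proof.

\begin{lemma}\label{le:energy}
The quantities $\E_n\int|\nabla U|^2$, $\E_n\sum_i\zeta_n(z_i)$ and $|\E_nH_n-E_n|$ are at most $Cn$.
\end{lemma}

\begin{proof}
By \eqref{eq:pot}, $H_n-E_n=F+\sum_i\zeta_n(z_i)$, where
\[
F=-\sum_{i<j}\log|z_i-z_j|+\sum_i\int\log|z_i-u|\,\sigma_n(du)-\frac12\iint\log|u-u'|\,d\sigma_nd\sigma_n.
\]
Replace each point charge by $\tau_i$. The first sum does not increase, by superharmonicity. The second increases by at most $Cn$, since \eqref{eq:pot} has bounded Laplacian. Adding the $n$ self-energies of the $\tau_i$ then produces $\frac1{4\pi}\int|\nabla U|^2$. Hence
\begin{equation}\label{eq:onsager}
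H_n-E_n\ge\frac1{4\pi}\int|\nabla U|^2+\sum_i\zeta_n(z_i)-Cn.
\end{equation}
In particular $\int e^{-\frac\beta2(H_n-E_n)}\le(Cn)^n$.

Next cut $D_n$ into $n$ cells of area $\pi$ and bounded diameter, for instance sectors of concentric annuli. If $z_i$ is uniform in the $i$th cell $Q_i$, independently for each $i$, then $H_n-E_n$ has mean $\frac12\sum_i\iint_{Q_i^2}\log|u-u'|\,d\sigma_nd\sigma_n\le Cn$. Jensen's inequality and a sum over labelings give $\int e^{-\beta(H_n-E_n)}\ge n!\,e^{-Cn}$. So $\E_ne^{\frac\beta2(H_n-E_n)}\le e^{Cn}$ and $\E_nH_n-E_n\le Cn$. Now use \eqref{eq:onsager}.
\end{proof}

The law of large numbers will be used in the following form.

\begin{lemma}\label{le:lln}
Let $f:\C\to\C$ be bounded and $C^1$, and let $|z_i'-z_i|\le1$ for all $i\le n$. With $U$ and $\cN$ computed from the points $z_i$,
\[
\Big|\sum_if(z_i')-\int f\,d\sigma_n\Big|\le C\int\sup_{B(u,2)}|\nabla f|\,\big(|\nabla U(u)|+\cN(u)\big)\,d^2u .
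\]
\end{lemma}

\begin{proof}
We have $|f(z_i')-\int f\,d\tau_i|\le C\int_{B(z_i,1)}\sup_{B(u,2)}|\nabla f|\,d^2u$. Since $\nabla U=O(|u|^{-2})$ at infinity, integration by parts gives $|\int f\,d(\sum_i\tau_i-\sigma_n)|\le C\int|\nabla f||\nabla U|$.
\end{proof}

\section{Moving the particles around a marked point}

We consider the gas together with a marked point $a$, in one of two settings:
\begin{itemize}
\item[(I)] $n=N$, $z$ has law $\Pp_N$, and $a$ is independent and uniform in $D_N$;
\item[(II)] $n=N+1$, $z$ has law $\Pp_{N+1}$, and $a=z_{N+1}$.
\end{itemize}
We write $\Pp$ and $\E$ in either setting, and put $[u]=1+|u|$ and $\la u\ra=[u-a]$. All our errors will be bounded by a single random variable. Let
\[
g(y,u)=\frac1{[y]^2[u][y-u]}\Big(\frac1{[y-u]}+\frac1{[u]}\Big)+\frac1{[y]^3[u]^3},
\]
let $\Lambda=1+|\nabla U|+\cN$, and define
\[
\Theta_0(b)=\iint g(y-b,u-b)\,(1+\cN(y))\,\Lambda(u)\,d^2y\,d^2u,\qquad
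\Theta=1+\mathbf 1_{\{a\in D_N\}}\Theta_0(a).
\]

\begin{lemma}\label{le:theta}
In both settings, $\E\Theta\le C$.
\end{lemma}

\begin{proof}
The kernel $g$ is integrable, because $\int g(y,u)\,d^2u\le C[y]^{-3}\log(1+[y])$. It changes by a bounded factor when its arguments move a bounded distance, so $\Theta_0(b)\le C\int_{B(b,1)}\Theta_0$. Using exchangeability in setting (II), we get in both settings
\[
\E\Theta\le1+\frac CN\int_{|b|\le R+1}\E\big[(1+\cN(b))\Theta_0(b)\big]\,d^2b.
\]
By Theorem \ref{th:thoma},
\[
\E\big[(1+\cN(b))(1+\cN(b+y))\Lambda(b+u)\big]\le C\big(1+\E|\nabla U(b+u)|^2\big).
\]
By Lemma \ref{le:energy}, the integral of the right side over $|b|\le R+1$ is at most $CN$, uniformly in $y$ and $u$.
\end{proof}

For real $\phi\in C_c^\infty(D_N)$, set
\[
\|\phi\|=\sup_u\big(\la u\ra|\nabla\phi(u)|+\la u\ra^2|\nabla^2\phi(u)|\big),\qquad
\cD(\phi)=\frac1{2\pi}\int|\nabla\phi|^2 .
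\]
Let $K\ge1$ be an absolute constant, specified at the end of this section. Fix an integer $k_0$ with $e^{k_0}\ge8K$.

\begin{definition}
A real function $\phi\in C_c^\infty(D_N)$, depending measurably on $a$ and on nothing else, is admissible if $\|\phi\|\le K$, $\phi$ is constant on $B(a,e^{k_0}/2)$, and $\phi=0$ when $a\notin D_N$. For such $\phi$, let $v=\bar\partial\phi$, $T(u)=u+v(u)$, $Tz=(Tz_1,\dots,Tz_n)$ and
\[
L(\phi)=\log\frac{p_n(Tz)\prod_i\det DT(z_i)}{p_n(z)},\qquad S(\phi)=\frac{d}{dt}L(t\phi)\Big|_{t=0}.
\]
\end{definition}

By the choice of $k_0$, we have $|v|\le1$ and $|Dv|\le\frac12$. So $T$ is a diffeomorphism of $\C$, equal to the identity near $a$. Changing variables in $z_1,\dots,z_N$ with $a$ fixed gives, for every $F\ge0$,
\begin{equation}\label{eq:cov}
\E\big[F(a,Tz)e^{L(\phi)}\big]=\E F(a,z).
\end{equation}
The score $S(\phi)$ is linear in $\phi$. For fixed $N$, the function $L(t\phi)$ and its first two derivatives are uniformly bounded for $|t|\le1$. We may therefore differentiate $\E e^{L(t\phi)}=1$, which gives
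\begin{equation}\label{eq:ward}
\E S(\phi)=0,\qquad \E S(\phi)^2=-\E\,\frac{d^2}{dt^2}L(t\phi)\Big|_{t=0}.
\end{equation}

The next proposition is the main estimate. Its errors do not grow with the number of scales on which $\phi$ varies.

\begin{proposition}\label{pr:lan}
Let $\phi$ be admissible. Then
\begin{gather}
\Big|L(\phi)-S(\phi)+\frac\beta2\cD(\phi)\Big|\le C\|\phi\|^2\Theta,\label{eq:lan}\\
\E S(\phi)^2\le\beta\,\E\cD(\phi)+C.\label{eq:var}
\end{gather}
The bound \eqref{eq:lan} remains true, with the same $\Theta$, if $L$ and $S$ are evaluated at distinct points $z_i'$ with $|z_i'-z_i|\le1$. If $\phi$ is constant on $B(a,r)$, $r\ge1$ and $|y-a|\le r/2$, then
\begin{equation}\label{eq:shift}
w_N(y;Tz)=w_N(y;z)\,e^{-\beta\phi(a)+O(\Theta)}.
\end{equation}
\end{proposition}

\begin{proof}
We may assume $a\in D_N$. We work at the points $z_i'$ and drop the primes. Sums of slowly varying weights over these points are bounded by integrals against $\cN$. So each of
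\begin{equation}\label{eq:sums}
\sum_i\la z_i\ra^{-3},\quad \sum_{i,j}\la z_i\ra^{-3}\la z_j\ra^{-3},\quad
\sum_{|z_i-z_j|\le2}\la z_i\ra^{-3},\quad \int\la u\ra^{-3}\Lambda(u)\,d^2u
\end{equation}
is at most $C\Theta$.

Put $q(y,u)=(v(y)-v(u))/(y-u)$. Then $|q|\le\frac12$, and
\begin{equation}\label{eq:q}
|q|\le\frac{C\|\phi\|}{\la y\ra\la u\ra},\qquad
|\nabla_uq|\le\frac{C\|\phi\|}{\la y\ra\la u\ra}\Big(\frac1{|y-u|}+\frac1{\la u\ra}\Big).
\end{equation}
For the first bound, use the mean value theorem if $|y-u|\le\frac12\max(\la y\ra,\la u\ra)$, and bound $v(y)$ and $v(u)$ separately otherwise. The second follows from $|\nabla_uq|\le C(|Dv(u)|+|q|)/|y-u|$ and $\la y\ra\le\la u\ra+|y-u|$.

With $q_{ij}=q(z_i,z_j)$ and $|t|\le1$, direct differentiation gives
\[
-\frac{d^2}{dt^2}L(t\phi)=\frac\beta2\,\mathrm{Re}\sum_{i\ne j}\frac{q_{ij}^2}{(1+tq_{ij})^2}
+\beta\sum_i|v(z_i)|^2+O\Big(\sum_i|Dv(z_i)|^2\Big).
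\]
Let $\omega$ be a smooth radial function, equal to $0$ on $B(0,1)$ and to $1$ outside $B(0,2)$. By \eqref{eq:sums} and \eqref{eq:q}, at a cost $O(\|\phi\|^2\Theta)$ we may drop the last term and replace the summand of the first sum by $\omega(z_i-z_j)q_{ij}^2$. By symmetry,
\[
\frac12\sum_{i\ne j}\omega(z_i-z_j)q_{ij}^2=\sum_iv(z_i)\sum_jf_{z_i}(z_j),\qquad
f_y(u)=\omega(y-u)\frac{v(y)-v(u)}{(y-u)^2}.
\]
Only points $z_i\in D_N$ contribute to the outer sum. For $y\in D_N$,
\begin{equation}\label{eq:cauchy}
\int\frac{\sigma_n(du)}{y-u}=\bar y,\qquad \int\frac{v(u)}{y-u}\,\sigma_n(du)=\phi(y),
\end{equation}
the second identity being the Cauchy--Pompeiu formula. Applying $\partial_y$ to both, we find that the principal values of $\int(y-u)^{-2}\sigma_n(du)$ and $\int v(u)(y-u)^{-2}\sigma_n(du)$ are $0$ and $-\overline{v(y)}$. Hence, by \eqref{eq:q},
\[
\int f_y\,d\sigma_n=\overline{v(y)}+O\big(\|\phi\|\la y\ra^{-2}\big),\qquad
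|v(y)||\nabla f_y(u)|\le C\|\phi\|^2g(y-a,u-a).
\]
Applying Lemma \ref{le:lln} to each $f_{z_i}$, we obtain
\[
\sum_iv(z_i)\sum_jf_{z_i}(z_j)=\sum_i|v(z_i)|^2+O(\|\phi\|^2\Theta).
\]
The gradient of $|v|^2$ is at most $C\|\phi\|^2\la u\ra^{-3}$, so the same lemma gives $\sum_i|v(z_i)|^2=\frac12\cD(\phi)+O(\|\phi\|^2\Theta)$. Altogether,
\[
-\frac{d^2}{dt^2}L(t\phi)=\beta\cD(\phi)+O(\|\phi\|^2\Theta).
\]
Taylor's formula gives \eqref{eq:lan}. With \eqref{eq:ward} and Lemma \ref{le:theta} we get \eqref{eq:var}.

For \eqref{eq:shift}, note that $v(y)=0$. So $w_N(y;z)$ gets multiplied by $\prod_i|1+f(z_i)|^\beta$, where $f(u)=v(u)/(u-y)$ vanishes near $a$. On the support of $v$ we have $|u-y|\ge\la u\ra/4$. Thus $|f|\le\min(\frac12,C\la u\ra^{-2})$ and $|\nabla f|\le C\la u\ra^{-3}$. By \eqref{eq:sums}, Lemma \ref{le:lln} and \eqref{eq:cauchy},
\[
\sum_i\log|1+f(z_i)|=\mathrm{Re}\int f\,d\sigma_n+O(\Theta)=-\phi(a)+O(\Theta).\qedhere
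\]
\end{proof}

We will apply this to truncated logarithms. Fix a smooth probability density $\varrho$ supported in $[0,1]$, and let $\chi(t)=\int_t^\infty\mathbf 1_{[0,1]}*\varrho$.

\begin{definition}
Let $m(b)=\lfloor\log(R-|b|)\rfloor-3$ for $b\in D_N$, and $m(b)=-\infty$ otherwise. For integers $k\ge k_0$, set
\[
\phi_k^b(u)=-\sum_{k\le j<m(b)}\chi(\log|u-b|-j),\qquad \lambda_k(b)=(m(b)-k)_+ .
\]
We abbreviate $\phi_k=\phi_k^a$ and $\lambda_k=\lambda_k(a)$.
\end{definition}

The function $\phi_k^b$ belongs to $C_c^\infty(D_N)$ and equals $-\lambda_k(b)$ on $B(b,e^k)$. Its derivative in the variable $t=\log|u-b|$ is $\mathbf 1_{[k,m(b)]}*\varrho$. Hence $|\nabla^i\phi_k^b|\le C|u-b|^{-i}$ for $i=1,2$, and for real $\theta_i$,
\begin{equation}\label{eq:dir}
\cD\Big(\sum_i\theta_i\phi^b_{k_i}\Big)=\sum_{i,j}\theta_i\theta_j\lambda_{\max(k_i,k_j)}(b)+O\Big(\big(\textstyle\sum_i|\theta_i|\big)^2\Big).
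\end{equation}
If $|a-b|\le e^k/4$, then $\phi_k^b$ is constant on $B(a,e^k/2)$, and $\|\phi^b_k\|$ is bounded by a constant depending only on $\varrho$. We take $K$ to be at least twice this constant. These functions and their pairwise differences are then admissible, once set to zero for $a\notin D_N$.

For $|a-b|\le e^k/4$ we also have
\begin{equation}\label{eq:recenter}
|\lambda_k(b)-\lambda_k(a)|\le1,\qquad \cD(\phi_k^b-\phi_k^a)\le C.
\end{equation}
Indeed, either both $\lambda$'s vanish, or the logarithms of $R-|a|$ and $R-|b|$ differ by less than one. An extra term in one of the two sums has bounded Dirichlet energy. The difference of the common terms has gradient at most $Ce^k|u-a|^{-2}$, and is constant on $B(a,e^k/2)$.

\section{The normalizing constant and the mass near a particle}

\begin{proposition}\label{pr:c}
The sequence $d_N=\log c_N-\beta\ell_N-(2+\frac\beta2)\log R$ is bounded. In particular
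\begin{equation}\label{eq:kappa}
\kappa_N:=\frac{Z_{N+2}Z_N}{R^\beta Z_{N+1}^2}=\frac{c_{N+1}}{R^\beta c_N}=e^{d_{N+1}-d_N+O(1/N)}
\end{equation}
is bounded away from zero and infinity.
\end{proposition}

\begin{proof}
Dilating all the particles in the integral $Z_n$ gives $\E_n\sum_i|z_i|^2=\frac{n(n-1)}2+\frac{2n}\beta$. In setting (I), \eqref{eq:pot} and Lemma \ref{le:energy} then give
\[
\E\log w_N(a)=\frac\beta N\,\E\sum_i\Big(\frac{|z_i|^2}2+\ell_N-\zeta_N(z_i)\Big)-\frac{\beta N}4=\beta\ell_N+O(1).
\]
In setting (II), exchangeability and Lemma \ref{le:energy} give
\[
\E\log w_N(a)=\frac\beta n\,\E\Big(-2H_n+\frac12\sum_i|z_i|^2\Big)=\beta\ell_N+\beta\log R+O(1).
\]
Take $\phi=\phi_{k_0}$ and $\lambda=\lambda_{k_0}\in[0,\log R]$. If $\lambda<\log R-t$, then $|a|\ge R-CRe^{-t}$. This has probability at most $C(e^{-t}+R^{-1}\log N)$, trivially in setting (I) and by \eqref{eq:edge} in setting (II). So $\E\lambda=\log R+O(1)$. By \eqref{eq:ward}, \eqref{eq:lan} and \eqref{eq:dir},
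\[
\E L(\pm\phi)=-\tfrac\beta2\log R+O(1).
\]

In setting (I), \eqref{eq:cov} gives $c_N\ge\pi N\,\E w_N(a)=\pi N\,\E[w_N(a;Tz)e^{L(\phi)}]$. By Jensen's inequality and \eqref{eq:shift},
\[
\log c_N\ge2\log R+\beta\ell_N+\beta\log R-\tfrac\beta2\log R-C.
\]
In setting (II), let $f(y)=(\pi N)^{-1}e^{-|y|^2/N}$ and let $T$ be the map associated with $-\phi$. By \eqref{eq:root} and \eqref{eq:cov},
\[
\frac1{c_N}=\E\,\frac{f(a)}{w_N(a)}=\E\,\frac{f(a)\,e^{L(-\phi)}}{w_N(a;Tz)} .
\]
Here $\E\log w_N(a;Tz)=\beta\ell_N+O(1)$ by \eqref{eq:shift}, and $\E\log f(a)=-2\log R+O(1)$. Jensen's inequality gives the matching upper bound on $\log c_N$.
\end{proof}

From now on, $\Pp$ and $\E$ refer to setting (II) whenever a marked point is involved. Let $J=\lceil\log R\rceil$. We partition the plane into the sets
\[
\cA_k=\{y:e^{k-2}\le|y-a|<e^{k-1}\},\qquad k_0\le k\le J,
\]
where the lower constraint is omitted for $k=k_0$ and the upper one for $k=J$. Define
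\[
S_k=S(\phi_k),\qquad V_k=\exp\Big(-\big(2-\tfrac\beta2\big)(J-k)-S_k\Big),
\]
and note that $\phi_J=0$. For $A\ge2$, let
\[
G_A=\{\Theta\le A,\ |a|\le(1-1/A)R\}.
\]
By Lemma \ref{le:theta} and \eqref{eq:edge}, $\Pp(G_A^c)\le C/A+o(1)$. On $G_A$ we have $\lambda_k=J-k+O_A(1)$.

The next proposition compares the mass at distance $e^k$ from a particle with $V_k$. The value $\beta=4$ enters through the sign of $2-\beta/2$.

\begin{proposition}\label{pr:mass}
Let $k_0\le k\le J$.
\begin{enumerate}
\item[(i)] $\E[M_N(\cA_k)/V_k;\,G_A]\le C_A$.
\item[(ii)] The variables $V_k/M_N(\C)$ are tight, uniformly in $k$ and $N$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By \eqref{eq:inner}, we may restore the lower constraint in $\cA_{k_0}$. Let $T$ be associated with $\phi_k$. Since $w_{N+1}(y)=|y-a|^\beta w_N(y)$, formulas \eqref{eq:cov}, \eqref{eq:root} and \eqref{eq:pair} give
\begin{align*}
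&\E\Big[e^{L(\phi_k)}\int_{\cA_k}|y-a|^\beta w_N(y;Tz)\,d^2y;\ a\in D_N\Big]\\
&\qquad=c_{N+1}\,\Pp_{N+2}(z_{N+1}\in D_N,\ z_{N+2}\in\cA_k)\le Cc_{N+1}e^{-2(J-k)}.
\end{align*}
For $k=J$ the last inequality is trivial, and $T$ is the identity. By \eqref{eq:lan} and \eqref{eq:shift}, on $G_A$ the variable inside the expectation is at least
\[
c_A\,e^{S_k-\frac\beta2(J-k)}\,e^{\beta k}\,e^{\beta(J-k)}\,c_NM_N(\cA_k).
\]
The claim follows because $c_{N+1}\le Ce^{\beta J}c_N$, by Proposition \ref{pr:c}.

(ii) Tile the plane with squares of diameter $e^k/4$. At most $Ce^{2(J-k)}$ of them meet $D_N$. If $b$ is the center of such a square, let $T_b$ be associated with $-\phi_k^b$ and put
\[
\rho_b=\frac{p_N(T_bz_1,\dots,T_bz_N)\prod_{i\le N}\det DT_b(z_i)}{p_N(z_1,\dots,z_N)} .
\]
Then $\E_N\rho_b=1$, so by \eqref{eq:root}
\[
\E\Big[\sum_b\rho_b\big/M_N(\C)\Big]\le Ce^{2(J-k)}.
\]
Keep only the term for which $b$ is the center of the square containing $a$. We have $e^{L(-\phi_k^b)}=\rho_b\,w_N(a;T_bz)/w_N(a;z)$. So on $G_A$, by \eqref{eq:lan}, \eqref{eq:shift} and \eqref{eq:recenter},
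\[
\log\rho_b=-S(\phi_k^b)+\tfrac\beta2(J-k)+O_A(1).
\]
Therefore $\E[V_ke^{-S(\phi_k^b-\phi_k)}/M_N(\C);G_A]\le C_A$. Finally, $S(\phi_k^b-\phi_k)$ has bounded second moment on $\{a\in D_N\}$, by \eqref{eq:var} and \eqref{eq:recenter}.
\end{proof}

The sequence $S_k$ behaves like a random walk. Let $W_N$ be the piecewise linear function on $[0,1]$ with
\[
W_N(t_k)=-\frac{S_k}{\sqrt{\beta J}},\qquad t_k=\frac{J-k}{J-k_0}.
\]

\begin{lemma}\label{le:walk}
\textup{(i)} For $\eta>0$, let $G_{A,A'}$ be the subset of $G_A$ on which
\[
|S_k|\le\eta(J-k)+A'\quad\text{and}\quad|S_k-S_{k_0}|\le\eta(k-k_0)+A'
\]
for all $k_0\le k\le J$. Then $\Pp(G_A\setminus G_{A,A'})\to0$ as $A'\to\infty$, uniformly in $N$.

\textup{(ii)} $W_N$ converges in law in $C[0,1]$ to a standard Brownian motion.
\end{lemma}

\begin{proof}
Let $k<l$ and $|\theta|\le1$. Apply \eqref{eq:lan}, \eqref{eq:dir} and $\E e^L=1$ to $\theta(\phi_k-\phi_l)$. This gives
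\begin{equation}\label{eq:subg}
\E\big[e^{\theta(S_k-S_l)};G_A\big]\le e^{C_A\theta^2(l-k)}.
\end{equation}
Choosing $\theta$ small and of either sign, we get
\[
\Pp\big(|S_k-S_l|>\eta(l-k)+A';\,G_A\big)\le2e^{-c_{A,\eta}(l-k+A')}.
\]
Summing over $k$ with $l=J$, and over $l$ with $k=k_0$, proves (i).

Choosing $\theta=\pm(l-k)^{-1/2}$ in \eqref{eq:subg} gives $\E[|S_k-S_l|^4;G_A]\le C_A(l-k)^2$. By Kolmogorov's criterion $\mathbf 1_{G_A}W_N$ is tight for every $A$, and hence so is $W_N$.

Let $W$ be a limit point. Fix finitely many $s_i\in[0,1]$ and $\theta_i\in\R$, choose $k_i$ with $t_{k_i}\to s_i$, and put $\psi=-(\beta J)^{-1/2}\sum_i\theta_i\phi_{k_i}$. Then $\|\psi\|\to0$ uniformly, so $\psi$ and $2\psi$ are admissible for large $N$. By \eqref{eq:dir}, $\beta\cD(\psi)$ is bounded and converges in probability to $\Sigma=\sum_{i,j}\theta_i\theta_j\min(s_i,s_j)$. By \eqref{eq:lan}, along the subsequence,
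\[
L(\psi)\to\sum_i\theta_iW(s_i)-\Sigma/2\quad\text{in law}.
\]
Since $\E e^{L(\psi)}=1$, it suffices to show that $e^{L(\psi)}$ is uniformly integrable.

Let $\Theta'$ be the value of $\Theta$ at the configuration $Tz$, where $T$ is associated with $\psi$. By \eqref{eq:cov},
\[
\E[e^{L(\psi)};\Theta'>A]=\Pp(\Theta>A)\le C/A.
\]
As $|Tz_i-z_i|\le1$, Proposition \ref{pr:lan} allows us to use \eqref{eq:lan} at $z$ with $\Theta'$ in place of $\Theta$. So $2L(\psi)\le L(2\psi)+\beta\cD(\psi)+CA$ on $\{\Theta'\le A\}$, and $\E[e^{2L(\psi)};\Theta'\le A]$ is bounded in $N$. This proves the uniform integrability.
\end{proof}

\section{The Gaussian field and its multiplicative chaos}

We need the central limit theorem only at the macroscopic scale. For the quadratic potential it reads as follows.

\begin{theorem}[\cite{ls}, Theorem 1]\label{th:clt}
Let $f\in C_c^\infty(\C)$ be real. Under $\Pp_N$, the variable $\sum_if(z_i/R)-\frac N\pi\int_\U f$ converges in law to a Gaussian with mean $\frac1{2\pi}(\frac1\beta-\frac14)\int_\U\Delta f$ and variance $\frac1{2\pi\beta}\int_\C|\nabla f^\U|^2$. Here $f^\U$ is the continuous function that equals $f$ on $\overline\U$ and is bounded and harmonic outside.
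\end{theorem}

\begin{definition}
Let $\gamma=\sqrt\beta$, and for $x\in\U$ put
\[
\Gamma_N(x)=\gamma\Big(\log|P_N(Rx)|-\frac N2|x|^2-\ell_N-\frac1\beta+\frac14\Big).
\]
Let $\Gamma$ be the centered Gaussian field on $\U$ with covariance $-\log|x-y|$. Let $\mu_N$ be the image of $M_N$ under $y\mapsto y/R$.
\end{definition}

The field $\Gamma$ is $\sqrt2$ times the field of \cite{webb}, with the same choice of additive constant. Fields will converge in the sense of finite dimensional distributions. For this we fix an arbitrary countable dense family in $C_c^\infty(\U)$ and identify a field with its sequence of pairings, in the product topology. Finite measures on $\C$ carry the weak topology.

For $\beta<4$, let $\mu$ be the multiplicative chaos
\[
\mu(dx)=\lim_{\epsilon\to0}e^{\gamma\Gamma_\epsilon(x)-\frac{\gamma^2}2\E\Gamma_\epsilon(x)^2}\,\mathbf 1_\U(x)\frac{d^2x}\pi,
\]
where $\Gamma_\epsilon$ is a mollification of $\Gamma$. We use the following standard facts \cite{kahane,ber,bp}. The measure $\mu$ is a measurable function of $\Gamma$, and it is almost surely finite, nonzero and without atoms. If $x_1,x_2$ are uniform in $\U$ and independent of each other and of $\Gamma$, and
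\[
\Gamma^{(k)}=\Gamma-\gamma\sum_{j=1}^k\log|\cdot-x_j|,
\]
then Girsanov's formula gives, for $F\ge0$,
\begin{equation}\label{eq:gir}
\begin{aligned}
\E\int F(\Gamma,x)\,\mu(dx)&=\E F(\Gamma^{(1)},x_1),\\
\E\iint F(\Gamma,x,y)\,|x-y|^\beta\mu(dx)\mu(dy)&=\E F(\Gamma^{(2)},x_1,x_2).
\end{aligned}
\end{equation}
Deleting a particle shifts the field in exactly the same way.

\begin{lemma}\label{le:delete}
Let $k\in\{0,1,2\}$. Under $\Pp_{N+k}$, the tuple $(\Gamma_N,z_{N+1}/R,\dots,z_{N+k}/R)$ converges in law to $(\Gamma^{(k)},x_1,\dots,x_k)$.
\end{lemma}

\begin{proof}
Let $\varphi\in C_c^\infty(\U)$ and $f=\log|\cdot|*\varphi$. By \eqref{eq:pot},
\[
\gamma^{-1}\Gamma_N(\varphi)=\sum_{i\le N}f(z_i/R)-\frac N\pi\int_\U f-\Big(\frac1\beta-\frac14\Big)\int\varphi .
\]
By \eqref{eq:confine}, we may cut $f$ off outside $B(0,2)$ and apply Theorem \ref{th:clt}. We have $\Delta f=2\pi\varphi$, so the limit is centered. Also $f^\U=f-(\int\varphi)\log^+|\cdot|$, and $\log^+|\cdot|$ is the potential of the uniform measure on the unit circle. Since it vanishes on $\overline\U$,
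\[
\frac1{2\pi}\int|\nabla f^\U|^2=-\iint\log|x-y|\,\varphi(x)\varphi(y)\,d^2x\,d^2y.
\]
By linearity in $\varphi$, this proves the case $k=0$.

For $k=1,2$, put $s=\sqrt{N/(N+k)}$. Then
\[
\Gamma_N(x)=\Gamma_{N+k}(sx)-\gamma\sum_{j=1}^k\log|x-z_{N+j}/R|+O(1/N).
\]
The dilation by $s$ changes $\varphi$ by a function of mean zero and size $O(1/N)$. So it changes $f$ by a bounded function with gradient $O(N^{-1}[x]^{-2})$. By Lemmas \ref{le:energy} and \ref{le:lln}, its effect on the pairing is $O(1/R)$ in $L^1$.

Finally, $\Gamma_{N+k}$ depends only on the unordered configuration. Given this configuration, the last $k$ particles are a uniform sample without replacement. The rescaled empirical measure converges in probability to the uniform law on $\U$, by Theorem \ref{th:clt}. This gives the uniformity and independence of the $x_j$.
\end{proof}

\section{Convergence of the $\beta$th power of the characteristic polynomial}

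Recall $\kappa_N$ from \eqref{eq:kappa}, and note that $\mu_N/\mu_N(\C)$ is the rescaled version of $\pi_N$.

\begin{theorem}\label{th:sub}
Let $0<\beta<4$.
\begin{enumerate}
\item[(i)] Under $\Pp_N$, as $N\to\infty$,
\[
\Big(\Gamma_N,\frac{\mu_N}{\mu_N(\C)}\Big)\longrightarrow\Big(\Gamma,\frac\mu{\mu(\C)}\Big)\quad\text{in law}.
\]
Under $\Pp_{N+1}$, where the second coordinate is the conditional law of $z_{N+1}/R$ given the other particles, the same holds with the law of $\Gamma$ weighted by $\mu(\C)$.
\item[(ii)] Under $\Pp_N$, the masses $\mu_N(\C)$ are uniformly integrable and the pairs $(\Gamma_N,\mu_N)$ are tight. Every limit point has the form $(\Gamma,\xi\mu)$, with $\xi>0$ and $\E(\xi\mid\Gamma)=1$. A subsequence converges to $(\Gamma,\mu)$ if and only if $\kappa_N\to1$ along it.
\item[(iii)] There is a set of integers of natural density one along which $(\Gamma_N,\mu_N)$ converges in law to $(\Gamma,\mu)$ under $\Pp_N$.
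\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Uniform integrability.} Take $\eta=\frac12(2-\frac\beta2)$ in Lemma \ref{le:walk}(i). On $G_{A,A'}$ we have $V_k\le e^{A'-\eta(J-k)}$, so Proposition \ref{pr:mass}(i) gives
\[
\E[M_N(\cA_k);G_{A,A'}]\le C_{A,A'}e^{-\eta(J-k)}.
\]
The event $G_{A,A'}$ can be given probability as close to one as we wish. Summing over $k$, we see that $M_N(\C)$ is tight under $\Pp_{N+1}$, and that
\begin{equation}\label{eq:noatom}
\lim_{\epsilon\to0}\limsup_{N\to\infty}\E_{N+1}\big[1\wedge M_N(B(z_{N+1},\epsilon R))\big]=0.
\end{equation}
By \eqref{eq:root}, $\E_N[M_N(\C);M_N(\C)>t]=\Pp_{N+1}(M_N(\C)>t)$. So $\mu_N(\C)$ is uniformly integrable under $\Pp_N$.

Applying \eqref{eq:root} twice, we find that the law of $(z_1,\dots,z_N,z_{N+1}/R,z_{N+2}/R)$ under $\Pp_{N+2}$ is
\begin{equation}\label{eq:root2}
\kappa_N^{-1}\,\Pp_N(dz)\,|x-y|^\beta\mu_N(dx)\mu_N(dy).
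\end{equation}
If an event depending on $z_1,\dots,z_N$ has small $\Pp_N$-probability, then by the uniform integrability just proved it has small $\Pp_{N+1}$-probability. For the same reason it then has small $\Pp_{N+2}$-probability, uniformly in $N$. As $\kappa_N$ is bounded, \eqref{eq:root2} shows that $\iint|x-y|^\beta d\mu_Nd\mu_N$ is also uniformly integrable under $\Pp_N$.

\emph{The limit points.} The measure $\E_N\mu_N$ is the law of $z_{N+1}/R$ under $\Pp_{N+1}$, and this law converges. So $(\Gamma_N,\mu_N)$ is tight. Pass to a subsequence along which it converges to $(\Gamma,\nu)$ and $\kappa_N\to\kappa\in(0,\infty)$.

Let $F$ be a bounded continuous function of the field, and let $f\in C_c(\C)$ and $h\in C_c(\C^2)$. Uniform integrability lets us pass to the limit in \eqref{eq:root} and \eqref{eq:root2}. By Lemma \ref{le:delete} and \eqref{eq:gir}, we get
\begin{align*}
\E[F(\Gamma)\nu(f)]&=\E[F(\Gamma)\mu(f)],\\
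\E\Big[F(\Gamma)\iint h\,|x-y|^\beta d\nu\,d\nu\Big]&=\kappa\,\E\Big[F(\Gamma)\iint h\,|x-y|^\beta d\mu\,d\mu\Big].
\end{align*}
Thus $\E(\nu\mid\Gamma)=\mu$, and $\E(\nu\otimes\nu\mid\Gamma)=\kappa\,\mu\otimes\mu$ off the diagonal.

The expectation in \eqref{eq:noatom} equals $\E_N\int1\wedge\mu_N(B(x,\epsilon))\,\mu_N(dx)$, and this integral is a lower semicontinuous function of the measure. Hence $\E\int1\wedge\nu(\{x\})\,\nu(dx)=0$, so $\nu$ has no atoms. Neither product measure charges the diagonal, and therefore
\[
\E\big(\nu(f)\nu(f')\mid\Gamma\big)=\kappa\,\mu(f)\mu(f')<\infty
\]
for all bounded Borel $f,f'\ge0$. Expanding the square gives
\[
\E\Big(\big(\nu(f)\mu(\C)-\nu(\C)\mu(f)\big)^2\,\Big|\,\Gamma\Big)=0.
\]
So $\nu=\xi\mu$ with $\xi=\nu(\C)/\mu(\C)$, and
\begin{equation}\label{eq:xi}
\E(\xi\mid\Gamma)=1,\qquad\E(\xi^2\mid\Gamma)=\kappa .
\end{equation}
In particular $\kappa\ge1$, with equality exactly when $\xi=1$ almost surely.

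\emph{Positivity of $\xi$.} By \eqref{eq:root}, $\Pp_{N+1}(M_N(\C)\le t)\le t$. Moreover
\[
M_{N+1}(\C)\ge\kappa_N^{-1}\epsilon^\beta\big(M_N(\C)-M_N(B(z_{N+1},\epsilon R))\big).
\]
Together with \eqref{eq:noatom}, this shows that $1/M_{N+1}(\C)$ is tight under $\Pp_{N+1}$. Hence $\xi>0$, and (ii) is proved.

\emph{Proof of \textup{(i)}.} The factor $\xi$ cancels on normalizing, which gives the statement under $\Pp_N$. For bounded continuous $F$, the expectation of $F(\Gamma_N,\mu_N/\mu_N(\C))$ under $\Pp_{N+1}$ equals its expectation under $\Pp_N$ with the weight $\mu_N(\C)$. Along a convergent subsequence this tends to $\E[\xi\mu(\C)F(\Gamma,\mu/\mu(\C))]$, and $\xi$ drops out by \eqref{eq:xi}.

\emph{Proof of \textup{(iii)}.} We have shown that $\liminf_N\log\kappa_N\ge0$. On the other hand, \eqref{eq:kappa} telescopes to $\sum_{N\le n}\log\kappa_N=O(\log n)$. Hence $\frac1n\sum_{N\le n}|\log\kappa_N|\to0$, so $\kappa_N\to1$ along a set of density one. Now apply (ii).
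\end{proof}

\section{Locating a missing particle for $\beta\ge4$}

Let $(z_1,\dots,z_{N+1})$ have law $\Pp_{N+1}$. Given these points, draw $z'$ from $\pi_N$. Thus $z'$ is a guess for $z_{N+1}$ which uses only the other $N$ particles.

\begin{theorem}\label{th:super}
\leavevmode
\begin{enumerate}
\item[(i)] If $\beta>4$, the distances $|z'-z_{N+1}|$ are tight.
\item[(ii)] If $\beta=4$, then for every $t\in[0,1]$,
\[
\Pp\big(|z'-z_{N+1}|\le N^{t/2}\big)\longrightarrow\frac2\pi\arcsin\sqrt t .
\]
\item[(iii)] If $\beta\ge4$, then $\mu_N(\C)\to0$ in probability under $\Pp_N$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $\eta=\frac12(\frac\beta2-2)$ in Lemma \ref{le:walk}(i). On $G_{A,A'}$ we have $V_k\le e^{A'-\eta(k-k_0)}V_{k_0}$. Proposition \ref{pr:mass}(i) then gives, for $r\ge e^{k_0}$,
\[
\E\big[M_N(\C\setminus B(a,r))/V_{k_0};\,G_{A,A'}\big]\le C_{A,A'}\,r^{-\eta}.
\]
Since $V_{k_0}/M_N(\C)$ is tight by Proposition \ref{pr:mass}(ii), it follows that
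\[
\lim_{r\to\infty}\limsup_{N\to\infty}\E\,\pi_N(\C\setminus B(a,r))=0.
\]
This is the claim. Note also that $V_{k_0}\ge e^{\eta(J-k_0)-A'}$ on $G_{A,A'}$, so $M_N(\C)\to\infty$ in $\Pp_{N+1}$-probability.

(ii) Now $V_k=\exp(2\sqrt J\,W_N(t_k))$. By Proposition \ref{pr:mass}(i) and a union bound, with probability tending to one,
\[
M_N(\cA_k)\le J^2V_k\quad\text{for all }k.
\]
By Proposition \ref{pr:mass}(ii), for any deterministic set of indices $k$ of fixed size, with probability tending to one $M_N(\C)\ge V_k/J$ for all of them. Let the corresponding $t_k$ form a fine grid and use the tightness of $W_N$. We find that for every $\epsilon>0$, with probability tending to one,
\begin{equation}\label{eq:lower}
M_N(\C)\ge\exp\big(2\sqrt J(\max W_N-\epsilon)\big).
\end{equation}
On these two events, the sets $\cA_k$ with $W_N(t_k)<\max W_N-2\epsilon$ have total $\pi_N$-mass at most $J^3e^{-2\epsilon\sqrt J}$.

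Define $k'$ by $z'\in\cA_{k'}$. We have shown that $W_N(t_{k'})-\max W_N\to0$ in probability. By Lemma \ref{le:walk}(ii), every limit point of $(W_N,t_{k'})$ consists of a Brownian motion and a time at which it attains its maximum. This time is almost surely unique, and by L\'evy's theorem it has the arcsine law. In particular $k_0<k'<J$ with probability tending to one, and then
\[
\frac{\log|z'-z_{N+1}|}{\log R}=1-t_{k'}+O(1/J).
\]
The arcsine law is invariant under $t\mapsto1-t$, which proves (ii). Since the Brownian maximum is positive, \eqref{eq:lower} again shows that $M_N(\C)\to\infty$ in $\Pp_{N+1}$-probability.

(iii) For $0<\epsilon<t$, formula \eqref{eq:root} and $\E_NM_N(\C)=1$ give
\[
\Pp_N(M_N(\C)>\epsilon)\le\epsilon^{-1}\Pp_{N+1}(M_N(\C)\le t)+t^{-1}.
\]
Let $N\to\infty$ and then $t\to\infty$.
\end{proof}

\begin{remark}
For $\beta<4$ the limit in Theorem \ref{th:sub}(i) has no atoms. So any guess for $z_{N+1}$ based on the other particles has error $o(\sqrt N)$ only with probability tending to zero. By \eqref{eq:root}, the two theorems also compare $\Pp_N$ with the gas of $N+1$ particles from which one has been deleted. These laws are mutually contiguous for $\beta<4$, and their total variation distance tends to one for $\beta\ge4$. This transition concerns conditional laws. We make no claim about a singularity of the free energy at $\beta=4$.
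\end{remark}

\begin{remark}
For $\beta=2$ one has $c_N=\pi(N+1)!$, so $\kappa_N\to1$ and the unnormalized measures converge along all $N$, in agreement with \cite{bdhk}. We expect $\kappa_N\to1$ for every $\beta<4$, which would remove the density one restriction in Theorem \ref{th:sub}(iii). Our proof relies on \eqref{eq:root}, and so does not treat exponents other than $\beta$.
\end{remark}

\end{document}
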